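\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bmu}{\bar\mu}

\begin{document}
\title{How many packets must a feedback-based network code mix?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sender with perfect feedback streams packets to $n$ receivers over independent erasure channels, each with success probability $\mu$. The drop-when-seen network code reaches the capacity $\mu$ by mixing up to $n$ packets in each transmission. This paper asks how many have to be mixed. Let $\gamma_n$ be the coding gain, that is, the ratio of $\mu$ to the throughput of uncoded retransmission. It grows logarithmically in $n$. It is shown that, for every $n$ and $\mu$, the smallest limit on the size of a mixture that permits full throughput is $\lceil\gamma_n\rceil$ or $\lceil\gamma_n\rceil+1$. The lower bound also covers nonlinear codes. For fixed $\mu$, and for all but $O(\log^6N)$ of the values $n\le N$, the answer is exactly $\lceil\gamma_n\rceil$ and is attained by an XOR code. With its batch size tuned to the load factor $\rho$, this code has average queue size $O(1/(1-\rho))$ and delivery delay $O(1/(1-\rho)^2)$ as $\rho\to1$ with $n$ fixed. For $d\le\gamma_n$, mixing $d$ packets multiplies the uncoded throughput by a factor between $d-1$ and $d$, which is $d-o(1)$ as $n$ grows. In contrast, a linear code that guarantees innovation in every slot must sometimes mix $n$ packets.
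\end{abstract}

\section{Introduction}
This paper is about sparse codes for broadcasting a packet stream over erasure channels with feedback. It determines how the throughput depends on the number of packets that the sender may combine in one transmission. We call this number the \emph{degree} of the code.

\subsection{Background}
Three familiar approaches to reliable broadcast make very different demands on the degree.

{\bf 1. Uncoded retransmission:}
Automatic Repeat reQuest (ARQ) has degree one. With $n$ independent receivers, each packet has to be repeated $\Theta(\log n)$ times. Coding therefore offers a throughput gain of order $\log n$ \cite{ghaderi}.

{\bf 2. Fountain codes and random linear codes:}
These operate on blocks and need almost no feedback. They approach capacity as the block grows, but the degree grows too. The average degree of an LT code is logarithmic in the block size \cite{luby}. A Raptor code can have bounded degree in its precoded symbols, but not in the original packets \cite{raptor}.

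{\bf 3. Feedback-based network coding:}
Sundararajan, Shah and M\'edard \cite{ssm} combine the next unseen packet of each receiver, over a field with at least $n$ elements. Their drop-when-seen algorithm has the \emph{innovation guarantee property}: each transmission is linearly independent of the knowledge of every receiver that is behind the sender. It achieves full throughput, with queue size $O(1/(1-\rho))$ and delivery delay $O(1/(1-\rho)^2)$ at load factor $\rho$. Its degree is at most $n$, however close $\rho$ is to 1.

\subsection{Motivation}
The degree determines the number of packet operations per transmission and the length of the header. For this reason \cite{ssm} lists sparsity among the benefits of its scheme, and its three-receiver module is designed to keep mixtures small. But a bound of $n$ is of little use with a thousand receivers.

Degree 1 loses a logarithmic factor in throughput, and degree $n$ loses nothing. Where between them does the loss disappear, and how much is each additional packet in the mixture worth?

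\section{Our contribution}
We show that each additional packet is worth about one more copy of the ARQ throughput, until capacity is reached. The degree needed for full throughput is thus essentially equal to the coding gain.

\subsection{Throughput}
Suppose that each receiver gets each transmission independently with probability $\mu$. Let $m_n$ be the expected number of times ARQ sends a packet, so that the coding gain is $\gamma_n=\mu m_n$. Let $C(n,d)$ be the best throughput at degree $d$, and let $d^*(n)$ be the least $d$ with $C(n,d)=\mu$. Theorems \ref{converse} and \ref{thm2a} give, for all $n$, $d$ and $\mu$,
\[
\min\Big\{\mu,\frac{d-1}{m_n}\Big\}\le C(n,d)\le\min\Big\{\mu,\frac{d}{m_n}\Big\},
\qquad
\lceil\gamma_n\rceil\le d^*(n)\le\lceil\gamma_n\rceil+1 .
\]
The code behind these bounds uses a field with at least $n$ elements. For fixed $\mu$ and large $n$, Theorem \ref{thm2b} nearly closes the remaining gap, using only XORs:
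\[
\max\Big\{\frac1\mu,\frac{m_n}{d}\Big\}\le\frac1{C(n,d)}\le
\max\Big\{\frac1\mu,\frac{m_n}{d}+O\Big(\frac{\log^4n}{n}\Big)\Big\}.
\]
It follows that $d^*(n)=\lceil\gamma_n\rceil$ for all but $O(\log^6N)$ of the values $n\le N$. The other value, $\lceil\gamma_n\rceil+1$, does occur for some pairs $(n,\mu)$ (Remark \ref{strict}).

These codes give up the innovation guarantee. They have to, since Theorem \ref{innov} shows that the guarantee forces degree $n$.

{\bf Example:} Table \ref{ex} evaluates the bounds that hold for all $n$, at $\mu=1/2$.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
Receivers $n$ (also the degree needed to guarantee innovation)&$10$&$100$&$1000$&$10^6$\\ \hline
Coding gain $\gamma_n$&2.36&3.99&5.65&10.63\\ \hline
Degree needed for full throughput&3 or 4&4 or 5&6 or 7&11 or 12\\ \hline
\end{tabular}
\caption{The degree needed when half of all receptions fail}\label{ex}
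\end{table}

\subsubsection*{Related earlier work}
To our knowledge, $n$ was the best bound on $d^*(n)$ available for general $n$. It appears in \cite{ssm} and in the work of Sung, Huang, Kwan and Shum \cite{sung}. The latter shows that an innovative vector of weight at most $n$ exists over any field with at least $n$ elements, and that finding the sparsest one is NP-hard. That optimization treats one slot at a time, whereas our question concerns the long-run rate. Swapna, Eryilmaz and Shroff \cite{swapna} show that random linear coding with blocks of size $\Theta(\log n)$ retains a constant fraction of capacity as $n\to\infty$. For a given $n\ge2$, no finite block size lets that scheme reach capacity. Feedback has also been used to improve sparse fountain codes, for instance in \cite{cassuto}.

Several of our tools are borrowed. The notions of seeing and hearing of a packet, and the rule of dropping seen packets, come from \cite{ssm}. Lemma \ref{coef} chooses coefficients in the manner of \cite{jaggi,sung}. Lemma \ref{pack} concerns the splittable bin packing model of \cite{chung}, and its proof resembles the alias method \cite{walker}. Our XOR code is decoded backwards, as in \cite{willems}. Lemma \ref{rank} uses a first moment computation in the style of Calkin \cite{calkin}, sharpened by conditioning on degrees, an idea familiar from random XORSAT \cite{dubois}. The leading-order rank of sparse random matrices is known \cite{coja}. We need a bound that applies on a prescribed subspace and has no additive $o(K)$ loss in a batch of $K$ packets, so we prove one directly.

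\subsubsection*{Implications of the new schemes}
\begin{itemize}
\item {\bf Encoding:} Full throughput needs only $O(\log n)$ packet additions per slot, at any load.
\item {\bf Nonlinear codes:} They can lower the required degree by at most one. For fixed $\mu$ and almost every $n$, they do no better than XOR.
\item {\bf Correlated losses:} Degree $\gamma_n+O(1)$ suffices under any dependence between the receivers, provided that different slots are independent and identically distributed (Theorem \ref{corr}).
\end{itemize}

\subsection{Queue size and delay}
The XOR code drops a batch once every receiver has seen it, usually long before it is decoded. When Theorem \ref{thm2b} gives it full throughput, its queue size and delivery delay obey the same order bounds in $1/(1-\rho)$ that \cite{ssm} proves at degree $n$ (Theorem \ref{queue}). The constants depend on $n$, and the batch size must be chosen according to the load.

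\subsection{Organization}
Section \ref{setup} gives the model. Section \ref{thr} proves the converse results and presents the two codes. Section \ref{over} discusses overhead, and Section \ref{qd} bounds the queue size and delay. Section \ref{ext} treats correlated erasures, and Section \ref{conc} concludes. Two lemmas are proved in the appendices.

\section{The setup}\label{setup}
We use the model of \cite{ssm}, with $n\ge2$ receivers indexed by $[n]=\{1,\dots,n\}$.

\subsection*{The coding model}
Packets are independent uniform bit strings of a common length. The converse results hold for every length. For Algorithm 2 (a), the length is chosen so that packets are vectors over a field with at least $n$ elements.

\begin{definition}[Degree]
A scheme has \emph{degree} $d$ if every transmission is a packet-valued function of at most $d$ of the original packets that have arrived. These packets are \emph{involved} in the transmission. The choice of packets and function may depend on arrivals, feedback and private randomness, but not on packet contents. It is announced in the header.
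\end{definition}

A receiver has \emph{heard of} a packet if it has received a transmission involving it. It has \emph{decoded} the packet if the packet is a function of the transmissions it has received. Under a linear code, it has \emph{seen} the packet if it can compute the sum of that packet and some combination of later ones. A packet is \emph{delivered} once it and all earlier packets are decoded.

\subsection*{Arrivals}
In each slot one packet arrives with probability $\lambda\in(0,1)$, independently of everything else. The system starts empty. The load factor is $\rho=\lambda/\mu$.

\subsection*{Service and feedback}
One transmission is possible per slot. Each receiver gets it with probability $\mu\in(0,1)$, independently over receivers and slots. The sender learns the set of successful receivers, called the \emph{pattern} of the slot, before the next slot begins. We write $\bmu=1-\mu$ and $\theta=-\ln\bmu$.

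\subsection*{Throughput}
\begin{definition}[Supported rate]
A scheme \emph{supports} $\lambda$ if, for each receiver, the expected number of packets that have arrived but are undecoded at time $t$ is $o(t)$. The supremum of the rates supported by schemes of degree $d$ is $C(n,d)$.
\end{definition}

Both of our codes serve consecutive \emph{frames} of a fixed number of packets, and finish decoding a frame before starting the next. The numbers of transmission slots used by the frames are i.i.d. By the strong law of large numbers, such a code supports every $\lambda$ below the frame size divided by the mean number of slots.

\section{Throughput}\label{thr}
We begin with ARQ, which yields a bound on every other scheme. We then give a code that works for all $n$, and a binary code that is sharper for large $n$.

\subsection{Algorithm 1: Uncoded ARQ (baseline)}
Each packet is repeated until all receivers have it. Let $M_i$ be the maximum of $i$ independent geometric variables on $\{1,2,\dots\}$ with mean $1/\mu$. Put $m_i=\E M_i$ and $m_0=0$. The throughput of ARQ is $1/m_n$.

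A geometric variable is the ceiling of an exponential variable of rate $\theta$. Hence, with $H_n=\sum_{i\le n}1/i$,
\begin{equation}\label{mn}
H_n/\theta\le m_n\le H_n/\theta+1 .
\end{equation}

\begin{theorem}\label{converse}
For all $n$, $d$ and $\mu$, we have $C(n,d)\le\min\{\mu,d/m_n\}$.
\end{theorem}
\begin{IEEEproof}
A receiver cannot decode more packets than it has received, so $C(n,d)\le\mu$.

Suppose that $\lambda$ is supported. Fix $t$ and let $A=\lfloor\lambda t\rfloor$. For each packet $p\le A$, list the patterns of the slots up to $t$ that involve $p$, and extend the list by fresh independent patterns. The sender decides whether to involve $p$ before the pattern is drawn, so this list is i.i.d. Let $M(p)$ be the length of its shortest prefix in which every receiver succeeds at least once. Then $M(p)$ is distributed as $M_n$.

Let $F$ be the set of packets $p\le A$ that some receiver has not decoded by time $t$. Then $\E|F|=o(t)$. Every receiver has heard of each $p\le A$ outside $F$, so such a packet was involved in at least $M(p)$ slots. By the Cauchy--Schwarz inequality,
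\[
dt\ge\E\sum_{p\le A,\ p\notin F}M(p)\ge Am_n-\sqrt{A\,\E M_n^2\,\E|F|}=\lambda tm_n-o(t).
\]
Thus $\lambda\le d/m_n$.
\end{IEEEproof}

\begin{remark}\label{strict}
For $d\ge2$, the bound improves to $C(n,d)\le d/(m_n+\mu^n/d)$. To prove this, give each slot $d$ places. Call a place wasted if it is empty or holds a packet that everyone has already heard of. The proof above counts only places that are not wasted.

In expectation, at least $\lambda t/d-o(t)$ slots involve some packet $p$ for the first time. Each reaches all receivers with probability $\mu^n$. If it does so and has no wasted place, it involves a second packet $p'$ that some receiver $j$ had not heard of. Everyone has now heard of $p$ and $p'$. But $j$ cannot decode both unless one is sent again, which wastes a place. The pairs $\{p,p'\}$ from different slots are disjoint. So the expected waste is at least $\mu^n\lambda t/d-o(t)$, as required.

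For $n\ge4$, the gain $\gamma_n$ moves continuously from $H_n>2$ to 1 as $\mu$ goes from 0 to 1. Hence on some interval of values of $\mu$ we have $\lceil\gamma_n\rceil=2$ but $d^*(n)>2$.
\end{remark}

\subsection{The cost of the innovation guarantee}
\begin{theorem}\label{innov}
Over any field, a linear scheme with the innovation guarantee property cannot have degree less than $n$.
\end{theorem}
\begin{IEEEproof}
Suppose that it does. The following history has positive probability. In the first $n$ slots, packets $p_1,\dots,p_n$ arrive and nothing is received. In each of the next $n(n-1)+1$ slots nothing arrives, and the transmission reaches only receiver $j$, where $j$ is the least index such that $p_j$ is not involved.

Receiver $j$ never hears of $p_j$. Its knowledge therefore has dimension at most $n-1$, and all its receptions must be innovative. But some receiver has at least $n$ receptions, a contradiction.
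\end{IEEEproof}

\subsection{Algorithm 2 (a): Split and pack}
\subsubsection{An intuitive description}
We run ARQ for many packets at once. Each packet $p$ has a \emph{waiting set} $N(p)$, initially $[n]$. Packets with disjoint waiting sets can share a slot, and the slot is fully used if the sets cover $[n]$. Choosing such groups is a bin packing problem. One extra packet per slot lets us solve it by splitting the sets.

\subsubsection{Formal description of the algorithm}
A \emph{plan} for a slot consists of at most $d$ packets $p$, with pairwise disjoint sets $A_p\subseteq N(p)$. The receivers in $A_p$ are \emph{assigned} to $p$. The sender transmits a combination of these packets, with the coefficients of Lemma \ref{coef}. Each receiver in $A_p$ that gets the transmission leaves $N(p)$. Leaving $N(p)$ does not mean that it has decoded $p$.

A \emph{round} is a sequence of plans that assigns each current member of each waiting set to the corresponding packet exactly once.

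\noindent{\it\underline{Algorithm 2 (a)}}
\begin{enumerate}
\item Wait for a frame of $B$ batches, each of $K$ packets.
\item For $b=1,\dots,B$, add batch $b$ to a pool. Run one round on the pool, as in Lemma \ref{round}, and remove the packets whose waiting sets are empty.
\item Send each remaining packet alone, with $A_p=N(p)$, until its waiting set is empty. Return to step 1.
\end{enumerate}

\subsubsection{Connecting the degree and the throughput}
\begin{theorem}\label{thm2a}
Let $d\ge2$, and let the field size be $q\ge n$. Every $\lambda<\min\{\mu,(d-1)/m_n\}$ is supported by Algorithm 2 (a) for suitable $B$ and $K$. Consequently,
$\lceil\gamma_n\rceil\le d^*(n)\le\lceil\gamma_n\rceil+1$.
\end{theorem}

The proof uses three lemmas.

\begin{lemma}\label{coef}
The coefficients can be chosen so that every receiver can decode the frame once all waiting sets are empty.
\end{lemma}
\begin{IEEEproof}
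For receiver $j$, form a square matrix of coefficients. Its rows are the transmissions that $j$ received while assigned, and its columns are the packets whose waiting sets $j$ has left. We keep this matrix nonsingular.

Suppose that $j$ is now assigned to $p$. A reception would add one row and the column $p$. The new determinant is a linear form in the coefficients being chosen. It is a nonzero form, since the coefficient of $p$ is multiplied by the old determinant. At most $n\le q$ hyperplanes through the origin cannot cover a vector space over $\F_q$. So one choice of coefficients works for all assigned receivers. At the end, the columns are all the packets of the frame.
\end{IEEEproof}

\begin{lemma}\label{pack}
Take at most $(d-1)T$ items with integer sizes in $[0,n]$ and total size at most $nT$. They can be cut into integer parts and packed into $T$ bins of capacity $n$, so that each bin holds at most $d$ parts, all from different items.
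\end{lemma}

The proof is in Appendix \ref{apppack}.

\begin{lemma}\label{round}
Suppose that the pool has $z_S$ packets with waiting set $S$, for each nonempty $S\subseteq[n]$. Given $\nu_1,\dots,\nu_n\ge0$, put $\Delta=\sum_S|z_S-\nu_{|S|}|$. Then a round can be completed in
\[
\max\Big\{\frac1{d-1}\sum_S\nu_{|S|},\ \frac1n\sum_S|S|\,\nu_{|S|}\Big\}+O(\Delta+1)
\]
slots, where the implied constant depends only on $n$.
\end{lemma}
\begin{IEEEproof}
A \emph{family of size $x$} consists of $n!$ packets indexed by the permutations $\sigma$ of $[n]$, where packet $\sigma$ has waiting set $\sigma([x])$. It contains every $x$-element waiting set equally often. So all but $O(\Delta+1)$ packets can be grouped into families. Give each leftover packet its own slot.

Regard a family of size $x$ as an item of size $x$, and apply Lemma \ref{pack} with the smallest admissible $T$. Represent the parts of this item by sets $J$ that partition $[x]$.

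Consider one bin. Its parts have total size at most $n$, so there are permutations $\pi_J$ that make the sets $\pi_J(J)$ disjoint. The bin gives $n!$ plans, one for each $\sigma$. For every part $J$ in the bin, plan $\sigma$ uses packet $\sigma\pi_J$ of the corresponding family, and assigns to it the receivers $\sigma\pi_J(J)$. These sets are disjoint and lie in the right waiting sets. As $\sigma$ varies, each packet $\sigma'$ of the family is assigned $\sigma'(J)$ exactly once. Thus the families are served in $n!\,T$ slots, which gives the bound.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm2a}]
A receiver is assigned to at most one packet per slot, so the waiting sets evolve independently. After packet $p$ has had $i$ rounds, each receiver is in $N(p)$ independently with probability $\bmu^i$.

In round $b$, apply Lemma \ref{round} with $\nu_{|S|}=\E z_S$. For fixed $B$ we have $\E\Delta=O(\sqrt K)$. Also,
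\[
\sum_S\nu_{|S|}=K\sum_{i=0}^{b-1}\Prob(M_n>i)\le Km_n,\qquad
\frac1n\sum_S|S|\,\nu_{|S|}=K\sum_{i=0}^{b-1}\bmu^i\le\frac K\mu .
\]
Similarly, at most $Km_n$ packets remain for step 3 in expectation, and each needs at most $m_n$ slots in expectation. The mean number of slots per packet is therefore at most
\[
\max\{m_n/(d-1),\,1/\mu\}+m_n^2/B+O(K^{-1/2}).
\]
Take $B$ large, and then $K$ large. The lower bound on $d^*(n)$ is Theorem \ref{converse}.
\end{IEEEproof}

\subsection{Algorithm 2 (b): Spread and repair}\label{sec2b}
\subsubsection{An intuitive description}
To approach Theorem \ref{converse} more closely, a code must stop using a packet almost as soon as everyone has heard of it. We first \emph{spread} each packet over about $k$ random slots, where $k$ is slightly less than $m_n$. A given receiver fails to hear of a fraction of about $h=\bmu^k$ of the packets. The main point is that these packets account for nearly all of its rank deficit: the remainder is a fraction of order $k^2h^2$.

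The waiting sets are now small, so disjoint ones are easy to find. They are \emph{repaired} by adding old packets to the transmissions that spread the next batch.

\subsubsection{Some preliminaries}
Fix $\mu$, and let $n$ be large in terms of $\mu$. The constants $c,c_0,c_1,c_2$ depend only on $\mu$, and $c$ may change from line to line. In the lemmas below, $O(\cdot)$ refers to $K\to\infty$ with $n$, $d$ and $\mu$ fixed. If $d>\lceil2\gamma_n\rceil$, we run the algorithm with degree $\lceil2\gamma_n\rceil$ instead, so we may assume $d\le c\ln n$. Put
\[
a_0=\Big\lfloor\frac\mu\theta\ln\frac n{\ln n}\Big\rfloor,\quad
\kappa=\frac{a_0}\mu,\quad k=\lfloor\kappa\rfloor,\quad h=\bmu^k,\quad
s=6nh,\quad\eta=c_0k^2h^2,
\]
where $c_0$ comes from Lemma \ref{rank}. Then
\begin{equation}\label{par}
\kappa\le m_n,\qquad\frac{\ln n}n\le h\le\frac{c\ln n}n,\qquad3\eta\le h .
\end{equation}

Let $a=\min\{d,a_0\}$. For a large integer $L$, the batch size is $K=\lfloor aL/\kappa\rfloor\le\mu L$. Fix integers $k_p\in\{k,k+1\}$, one for each packet of a batch, with $\sum_pk_p=aL$. This is possible for large $L$, because $k\le\kappa<k+1$. Write $\bar I=\sum_p\bmu^{k_p}\le hK$.

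The algorithm works in \emph{periods}. Each period spreads a new batch and repairs the preceding, or old, batch. The \emph{state} of a batch consists of:
\begin{itemize}
\item a waiting set $N(p)$ for each packet, from which we define $I_j=\{p:j\in N(p)\}$;
\item for each receiver $j$, a subspace $E_j\subseteq\F_2^K$ of combinations of this batch that $j$ knows, all of which vanish on the coordinates in $I_j$.
\end{itemize}
The \emph{deficit} of receiver $j$ is $D_j=K-\dim E_j$. Choose a set $J_j$ of $D_j-|I_j|$ packets outside $I_j$ whose unit vectors, together with $E_j$, span all the coordinates outside $I_j$. If there is no old batch, the state is \emph{empty} and we set $D_j=0$.

\begin{definition}[Good state]
A state is \emph{good} if the following hold.
\begin{itemize}
\item[(G1)] $\big||I_j|-\bar I\big|\le\eta K$ for all $j$.
\item[(G2)] $D_j\le\bar I+3\eta K$ for all $j$.
\item[(G3)] $\sum_pm_{|N(p)|}\le Km_n-aL+(k+1)K/n$.
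\item[(G4)] $\sum_{p:\,|N(p)|>s}|N(p)|\le K/n$.
\end{itemize}
\end{definition}
In a good state, $|I_j|\le D_j\le2hK$ and $|J_j|\le4\eta K$.

\subsubsection{The coding and queuing modules}
All arithmetic is over $\F_2$. A frame has $B=\lfloor\beta K\rfloor$ batches, where $\beta$ comes from Lemma \ref{survive}. During a period the old waiting sets shrink, while $E_j,D_j,I_j,J_j$ keep their initial values.

\noindent{\it\underline{Algorithm 2 (b)}}
\begin{enumerate}
\item {\it Incorporate a new batch:} Wait until $K$ new packets are available. Give packet $p$ a set of $k_p$ stubs. Give $a$ stubs to each of the next $L$ slots, called the \emph{main slots}. Pair the packet stubs with the slot stubs uniformly at random. For a main slot $t$, let $u_t$ be the sum of the packets paired with its stubs. For later slots, let $u_t=0$.

\item {\it Transmission:} In slot $t$, send $u_t+v_t$, where $v_t$ is a sum of old packets. There are $\ell=d-a$ \emph{places} for old packets in a main slot, and $\ell=d$ in a later slot. The repair has two phases.

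{\it Phase 1.} Greedily choose $\ell$ old packets with $1\le|N(p)|\le s$ and pairwise disjoint waiting sets, and let $v_t$ be their sum. Remove the successful receivers from these sets. If the greedy choice stops short of $\ell$ packets, move permanently to Phase 2, starting in the same slot.

{\it Phase 2.} A \emph{request} is a pair $(j,p)$ with $j\in N(p)$ or $p\in J_j$. Serve the requests one at a time, taking $v_t=p$ until $j$ has a reception.

If the repair is over, or there is no old batch, take $v_t=0$. The period ends when both the main slots and the repair are over.

\item {\it Compute the new state:} For a new packet $p$, let $N'(p)$ be the set of receivers that missed every slot paired with $p$. Let $R_j$ be the set of main slots received by $j$, and let $r_j=|R_j|$. Set
\[
Y_j=\Big\{y\in\F_2^{R_j}:\sum_ty_tv_t\in E_j\Big\},\qquad
E_j'=\Big\{\sum_ty_tu_t:y\in Y_j\Big\}.
\]
If the old state is empty, take $Y_j=\F_2^{R_j}$.

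\item {\it Update the queue:} Drop the old batch. If the new state is not good, or the new batch is the last of its frame, \emph{flush}: send the entire new batch by Algorithm 1, drop it, and make the state empty. Return to step 1.
\end{enumerate}

The degree is at most $d$. Receiver $j$ knows $E_j'$, because it can cancel the old part of the combination given by any $y\in Y_j$. We will use two further facts: $Y_j$ has codimension at most $D_j$, and the $v_t$ do not depend on the new pairing.

\begin{lemma}\label{seen}
When the old batch is dropped, every receiver has seen all of it. After a flush, every packet served so far has been delivered.
\end{lemma}
\begin{IEEEproof}
Let $V$ be the span of $E_j$ and the vectors $v_t$ of the slots received by $j$. By Phase 2, $V$ contains the packets of $J_j$, and hence all old packets outside $I_j$.

For $p\in I_j$, consider the slot in which $j$ leaves $N(p)$ or the request $(j,p)$ is completed. By disjointness, every other packet in $v_t$ is either outside $I_j$ or one whose waiting set $j$ left earlier. By induction on time, $p\in V$.

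Thus $j$ knows each old packet plus a combination of new packets. A flush reveals the newest batch, and the earlier batches follow by backward substitution.
\end{IEEEproof}

\subsubsection{Connecting the degree and the throughput}
\begin{theorem}\label{thm2b}
For each $\mu\in(0,1)$ there are $c$ and $n_0$ with the following property. Let $n\ge n_0$ and $d\ge1$, and put
\[
\delta=\frac{c\ln^4n}n,\qquad\tau=\max\Big\{\frac1\mu,\ \frac{m_n}d+\delta\Big\}.
\]
Every $\lambda<1/\tau$ is supported by Algorithm 2 (b) when $L$ is large enough.
\end{theorem}

For large $n$, all $d\ge\lceil2\gamma_n\rceil$ give $\tau=1/\mu$, so our restriction on $d$ loses nothing. We will show that a period takes about $\tau K$ slots at most, and that flushes are rare. Statements about a period are conditional on the history before it, and are uniform over that history.

\begin{lemma}\label{conc-lemma}
For each new packet $p$, let $\phi_p$ be a function of the patterns of the slots paired with its $k_p$ stubs. Assume these functions are bounded uniformly in $p$ and $K$. Let $\bar\phi_p$ be the mean of $\phi_p$ under $k_p$ independent patterns. For fixed $\zeta>0$,
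\[
\Prob\Big(\Big|\sum_p(\phi_p-\bar\phi_p)\Big|>\zeta K\Big)=O(1/K).
\]
In particular, the new state satisfies (G1), (G3) and (G4) with probability $1-O(1/K)$.
\end{lemma}
\begin{IEEEproof}
Condition on the pairing. Packets with no common slot give independent terms, and each packet shares a slot with at most $(k+1)a$ others. So the conditional variance is $O(K)$. The conditional mean of $\phi_p$ is $\bar\phi_p$ unless $p$ has two stubs in one slot, and the expected number of such packets is $O(1)$. The inequalities of Chebyshev and Markov give the first claim.

For (G1), take the indicator of $j\in N'(p)$. For (G3), take $\phi_p=m_{|N'(p)|}$. Since $\Prob(M_n\le k)=(1-h)^n\le1/n$, memorylessness gives
\[
\bar\phi_p=\E(M_n-k_p)^+=m_n-k_p+\E(k_p-M_n)^+\le m_n-k_p+k/n .
\]
For (G4), take $\phi_p=|N'(p)|\,\mathbf 1\{|N'(p)|>s\}$. A binomial variable $X$ satisfies $\Prob(X\ge s)\le2^{-s}$ whenever $s\ge6\,\E X$ \cite[Ch.~4]{mu}. Hence $\bar\phi_p\le n2^{-6\ln n}\le n^{-3}$.
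\end{IEEEproof}

The next lemma is the main estimate. It says that the deficit falls by the full number of receptions, unless it is already close to the number of unheard packets.

\begin{lemma}\label{rank}
There are $c_0$ and $k_0$, depending only on $\mu$, such that the following holds when $k\ge k_0$. If $D_j\le2hK$, then with probability $1-O(1/K)$,
\[
D_j'\le\max\{D_j+K-r_j,\ |I_j'|+\eta K\}.
\]
\end{lemma}

The proof is in Appendix \ref{apprank}.

\begin{lemma}\label{survive}
There is $\beta>0$, independent of $K$, such that the following holds for large $K$. Starting from an empty state, the probability of meeting a state that is not good before the frame ends is at most $1/2$.
\end{lemma}
\begin{IEEEproof}
Except with probability $O(B/K)$, the conclusions of Lemmas \ref{conc-lemma} and \ref{rank} hold for all receivers in every period up to the next flush. On this event only (G2) can fail.

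Put $X_j=(D_j-\bar I-2\eta K)^+$, which starts at 0. By Lemma \ref{rank}, (G1) and $K\le\mu L$,
\[
X_j'\le(X_j+\mu L-r_j)^+ .
\]
The variables $\mu L-r_j$ of successive periods are i.i.d., with mean 0 and variance at most $L$. The recursion bounds $X_j$ by twice the largest absolute value of their partial sums. A failure of (G2) requires $X_j>\eta K$ for some $j$. By Kolmogorov's inequality, this has probability at most $4nBL/(\eta K)^2=O(B/K)$. Now choose $\beta$ small.
\end{IEEEproof}

\begin{lemma}\label{length}
If a period starts in a good or empty state, its length $T$ satisfies
\[
\E(T-\tau K)^+=O(1),\qquad\E\big[((T-\tau K)^+)^2\big]=O(K).
\]
\end{lemma}
\begin{IEEEproof}
The ratio $\kappa/a$ is either $1/\mu$ or $\kappa/d\le m_n/d$. Hence $L\le\tau(K+1)$, which settles the empty case.

In the good case, let $W$ be the number of places used in Phase 1, and let $T_2$ be the length of Phase 2. If $T>L$, every slot belongs to one of the phases. The period has $dT-aL$ places, and all places in Phase 1 are used. So in all cases
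\begin{equation}\label{T}
T\le\max\{L,\ (aL+W)/d+T_2\}.
\end{equation}

{\it Phase 1.} Using packet $p$ once lowers $m_{|N(p)|}$ by exactly 1 in expectation. So $\Phi=\sum_pm_{|N(p)|}$, plus the number of places used so far, is a nonnegative martingale. Write $\Phi_0\le Km_n$ for its initial value. Then $\E W\le\Phi_0$. The increments are bounded by $dm_n$, and vanish in slots that use no place. Therefore $W\le\Phi_0+\xi_1$, where $\E\xi_1^2\le(dm_n)^2\,\E W=O(K)$.

{\it Phase 2.} When the greedy choice stops, the sets it has chosen cover at most $ds$ receivers. Every nonempty waiting set of size at most $s$ contains one of these receivers. Each receiver lies in at most $2hK$ waiting sets, so there are at most $2dshK$ such sets. By (G4), the bound on $|J_j|$, and (\ref{par}), the number of requests is at most
\[
\Psi=2ds^2hK+K/n+4n\eta K\le cK\,\frac{\ln^4n}n .
\]
Each request takes an independent geometric time. Hence $T_2\le\Psi/\mu+\xi_2$ with $\E\xi_2^2=O(K)$.

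Choose the constant in $\delta$ so that $(k+1)K/n+\Psi/\mu\le\delta K/2$. By (G3) and (\ref{T}),
\[
(T-\tau K)^+\le\tau+(\xi-\delta K/2)^+,\qquad\text{where }\xi=\xi_1/d+\xi_2 .
\]
The last term is at most $|\xi|$, and also at most $\xi^2/(2\delta K)$. Both claims follow.
\end{IEEEproof}

Let $S_b$ be the number of slots in the period of batch $b$ and in the flush after it, if there is one. Put $Z_b=(S_b-\tau K)^+$. The \emph{excess} $G$ of a frame is the sum of $Z_b$ over its batches. Each frame starts in the empty state, and idle slots play no part in the algorithm. So the excesses of the frames are i.i.d. and independent of the arrivals.

\begin{lemma}\label{excess}
$\E G^2=O(K^2)$, and hence $\E G=O(K)$.
\end{lemma}
\begin{IEEEproof}
Expand the square of $\sum_b(T_b-\tau K)^+$ and apply Lemma \ref{length} conditionally. Its mean is at most $B\cdot O(K)+B^2\cdot O(1)=O(K^2)$.

By Lemma \ref{survive}, a frame has an $i$th flush with probability at most $2^{1-i}$. Given that it occurs, its length is a sum of $K$ independent copies of $M_n$. By Minkowski's inequality, the total flush time has $L^2$ norm at most $\sum_i2^{(1-i)/2}\,O(K)=O(K)$.
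\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm2b}]
By Lemmas \ref{seen} and \ref{excess}, a frame of $BK$ packets is delivered using at most $\tau BK+O(K)$ slots in expectation. This is $\tau+O(1/K)$ slots per packet.
\end{IEEEproof}

\begin{corollary}\label{exact}
Fix $\mu$. For all but $O(\log^6N)$ of the integers $n\le N$, we have $d^*(n)=\lceil\gamma_n\rceil$, and Algorithm 2 (b) has $\tau=1/\mu$ at this degree.
\end{corollary}
\begin{IEEEproof}
Take $d=\lceil\gamma_n\rceil$. We have $\tau=1/\mu$ whenever $d-\gamma_n\ge\mu\delta d$. So $n\ge n_0$ can be exceptional only if $\gamma_n$ is within $c\ln^5n/n$ of an integer. By memorylessness, Jensen's inequality and (\ref{mn}),
\[
\gamma_{n+1}-\gamma_n=\E\,\bmu^{M_n}\ge\bmu^{m_n}\ge\bmu e^{-H_n}\ge\frac{\bmu}{en}.
\]
By (\ref{mn}), $\gamma_n$ changes by only $O(1)$ over $N\le n\le2N$. This range therefore contains $O(\log^5N)$ exceptions. Summing over dyadic ranges completes the proof.
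\end{IEEEproof}

\section{Overhead}\label{over}
\subsection{Feedback and headers}
Both codes use one bit of feedback per receiver per slot. A header in Algorithm 2 (b) identifies the current batch and names at most $d$ of the $2K$ packets in use. It carries no coefficients.

\subsection{Overhead at the sender and receivers}
Algorithm 2 (b) performs at most $d-1$ packet XORs per slot. The sender also computes the spaces $E_j$, by elimination on coefficient vectors. A receiver may have to store its receptions for a whole frame, and it decodes by elimination as well. We do not claim linear-time decoding. The threshold $n_0$ produced by our proof is large, so Theorem \ref{thm2a} is the result to use for moderate $n$.

\section{Queue size and delay}\label{qd}
The delivery delay of a packet is the time from its arrival until its delivery. The average queue size is $\limsup_{t\to\infty}t^{-1}\sum_{t'\le t}\E Q(t')$, where $Q(t')$ is the number of packets held by the sender in slot $t'$.

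\begin{theorem}\label{queue}
Fix $\mu$, $n\ge n_0$ and $d$, and let $\lambda$ increase to $1/\tau$. With a suitable batch size $K=\Theta(1/(1-\lambda\tau))$, Algorithm 2 (b) has average queue size $O(1/(1-\lambda\tau))$. The expected delivery delay is $O(1/(1-\lambda\tau)^2)$, uniformly over packets and receivers. When $\tau=1/\mu$, we have $\lambda\tau=\rho$.
\end{theorem}
\begin{IEEEproof}
We use Kingman's bound \cite{kingman}: if a random walk starts at 0 and has i.i.d. steps of mean $-b<0$ and variance $v$, its maximum has mean at most $v/(2b)$.

Let $\epsilon=1/\lambda-\tau$. By Lemma \ref{excess}, $\E G\le\Gamma K$ for some $\Gamma>0$ independent of $K$. Choose $K=\Theta(1/\epsilon)$ with $B\epsilon\ge4\Gamma$.

Let $\alpha_i$ be the time at which batch $i$ has fully arrived. Let $\sigma_i$ be the time at which its period and any ensuing flush end. Then $\sigma_i=\max\{\sigma_{i-1},\alpha_i\}+S_i$. Since $S_b\le\tau K+Z_b$, unrolling the recursion gives
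\[
\sigma_i-\alpha_i\le\tau K
+\max_{l\le i}\Big[(i-l)K\Big(\tau+\frac\epsilon2\Big)-(\alpha_i-\alpha_l)\Big]
+\max_{l\le i}\Big[\sum_{b=l}^iZ_b-(i-l)\frac{K\epsilon}2\Big].
\]
The first maximum is that of a walk whose steps have mean $-K\epsilon/2$ and variance at most $K/\lambda^2$. Its mean is $O(1/\epsilon)$.

Suppose that batch $i$ lies in frame $f$. If batch $l$ lies in frame $f-u$, then $i-l\ge(u-1)B$. So the second maximum is at most
\[
G_f+\frac{BK\epsilon}2+\max_{0\le u<f}\ \sum_{e=1}^u\Big(G_{f-e}-\frac{BK\epsilon}2\Big).
\]
These steps have mean at most $-\Gamma K$ and variance $O(K^2)$. Since $B\epsilon=O(1)$, the whole expression has mean $O(K)$. Thus $\E(\sigma_i-\alpha_i)=O(K)$, uniformly in $i$.

A packet of batch $i$ arrives after $\alpha_{i-1}$. It is dropped by time $\sigma_{i+1}$ and delivered by time $\sigma_{i+B}$. Its expected stay in the queue is therefore $O(K)$, and its expected delivery delay is $O(BK)=O(K^2)$. At most $t$ packets arrive in $t$ slots, so the average queue size is $O(K)$. Finally, $\lambda\epsilon=1-\lambda\tau$.
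\end{IEEEproof}

\section{Applications and further extensions}\label{ext}
Wireless receivers often have correlated losses and unequal channels. The next result shows that, up to an additive constant, the independent case needs the largest degree. Here $\gamma_n$ still denotes the gain for independent receivers.

\begin{theorem}\label{corr}
Let the patterns be i.i.d. over slots, with any joint law over the receivers. Suppose that the individual success probabilities are known and are all at least $\mu$. For every $n\ge2$, every $\lambda<\mu$ is supported by an XOR scheme of degree at most $\gamma_n+c$, where $c$ depends only on $\mu$. The bounds of Theorem \ref{queue} hold for it with $\tau=1/\mu$.
\end{theorem}
\begin{IEEEproof}
By ignoring receptions at random, we may assume that each success probability equals $\mu$. Redefine $a_0$ as the least integer for which $k=\lfloor a_0/\mu\rfloor$ satisfies $k\ge k_0$, $3\eta\le h$ and $h\le1/(4n)$. Take $a=a_0$ and $d=a+1$. By (\ref{mn}), $d\le\gamma_n+c$.

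Run Algorithm 2 (b) without Phase 1, and omit (G3) and (G4). The proofs of (G1) and of Lemmas \ref{seen}, \ref{rank} and \ref{survive} do not use independence between receivers. A good state has $\sum_jD_j\le2nhK\le K/2$ requests. The repair time thus has mean at most $K/(2\mu)$ and variance $O(K)$, which gives Lemma \ref{length} with $\tau=1/\mu$. A flush still has second moment $O(K^2)$. The proofs of Lemma \ref{excess} and Theorems \ref{thm2b} and \ref{queue} now apply unchanged.
\end{IEEEproof}

Two questions remain. We have not determined which of its two possible values $d^*(n)$ takes at every $n$. We also do not know whether delivery delay $O(1/(1-\rho))$ is possible at degree $d^*(n)$.

\section{Conclusions}\label{conc}
A packet cannot be decoded by every receiver until every receiver has heard of it. For identical independent erasure channels with perfect feedback, this requirement determines the degree needed for full throughput to within one packet. For fixed $\mu$ and almost every $n$ it determines the degree exactly, and an XOR code attains it with the same order of queue size as drop-when-seen. Guaranteeing innovation in every slot takes degree $n$, while full throughput takes a degree that is logarithmic in $n$.

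\appendices
\section{Proof of Lemma \ref{pack}}\label{apppack}
Add items of size zero until there are $(d-1)T$ items, and sort the sizes as $x_1\le x_2\le\cdots$. Put $w_i=x_i+\dots+x_{i+d-2}$. By averaging, $w_1\le n$.

If every $w_i\le n$, then any $d-1$ items fit in a bin and we are done. This includes the case $T=1$. Otherwise there is an $i$ with
\[
w_i\le n<w_{i+1}\le w_i+x_{i+d-1}.
\]
Fill one bin exactly, using items $i,\dots,i+d-2$ and a part of size $n-w_i$ of item $i+d-1$. There remain $(d-1)(T-1)$ items, of total size at most $n(T-1)$. Induction on $T$ completes the proof.\hfill$\blacksquare$

\section{Proof of Lemma \ref{rank}}\label{apprank}
We drop the index $j$, and assume throughout that $k$ is large in terms of $\mu$. We will count the nonzero $y\in Y$ with $\sum_ty_tu_t=0$.

Let $\mathrm{Ent}$ denote binary entropy in nats. Put $c_1=-\ln\frac{1+e^{-\mu/20}}2$, and fix $\omega_0\in(0,0.05]$ with $5\,\mathrm{Ent}(\omega_0)\le c_1/2$. Put $\omega_1=1/(16(k+1))$.

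\emph{Conditioning.}
Let $g_p$ be the number of stubs of $p$ that are paired with slots in $R$. Then $I'=\{p:g_p=0\}$. By Chebyshev's inequality and Lemma \ref{conc-lemma}, both of the following hold with probability $1-O(1/K)$:
\begin{itemize}
\item $|r-\mu L|\le K/2$, and hence $r\ge K/2$;
\item for $0\le g\le k+1$, the number of packets with $g_p=g$ is within $h^2K/(k+2)$ of $\sum_p\Prob(\mathrm{Bin}(k_p,\mu)=g)$.
\end{itemize}
Condition on all patterns of the period, and on the set of packet stubs paired into $R$. Assume that the two properties hold. Since the repair does not use the pairing, $Y$ is now fixed. The pairing between these $ar$ packet stubs and the stubs of $R$ is still uniform.

With $0^0=1$, the second property gives
\begin{align}
\frac1K\sum_px^{g_p}&\le|\bmu+\mu x|^k+h^2&&(-1\le x\le1),\label{gf1}\\
f(x):=\frac1K\sum_{p\notin I'}x^{g_p}&\le h\big[(1+\mu x/\bmu)^{k+1}-1\big]+h^2&&(0\le x\le1).\label{gf2}
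\end{align}
For $x\le1/k$, the right side of (\ref{gf2}) is at most $ckhx+h^2$, and $ckhx\le x^2/8+2c^2k^2h^2$. For $1/k\le x\le1-2\omega_0$, use (\ref{gf1}) together with $(1-2\mu\omega_0)^k\le1/(8k^2)$. We obtain
\begin{equation}\label{f}
f(x)\le x^2/8+ck^2h^2\qquad(0\le x\le1-2\omega_0).
\end{equation}

\emph{One vector.}
Let $y$ have weight $w=\omega r\ge1$, and put $x=1-2\omega$. Mark the packet stubs paired with slots in the support of $y$. They form a uniform subset of size $aw$ among the $ar$ stubs. We have $\sum_ty_tu_t=0$ exactly when every packet has an even number of marks. Call the probability of this event $P_y$.

Independent marking with probability $\omega$ produces exactly $aw$ marks with probability at least $1/(ar+1)$, since $aw$ is a mode. Therefore
\begin{equation}\label{Py}
P_y\le(ar+1)\prod_p\frac{1+x^{g_p}}2 .
\end{equation}
We sum $P_y$ over three ranges.

\emph{Range 1: $|x|\le1-2\omega_0$, or $r\ge5K$.}
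By (\ref{Py}),
\[
P_y\le(ar+1)\,2^{|I'|-K}e^{Kf(|x|)}.
\]
Let $z\le2hK$ be the codimension of $Y$. A uniform element of $Y$ has independent uniform entries on some $r-z$ coordinates. If $\sum_t(-1)^{y_t}=xr$, the sum over those coordinates has absolute value at least $|x|r-z$. By Hoeffding's inequality, the number of $y\in Y$ with this value of $x$ is at most
\[
2^{\dim Y+1}\exp\Big(-\frac{((|x|r-z)^+)^2}{2r}\Big)
\le2^{\dim Y+1}\exp\Big(-\frac{x^2r}4+4h^2K\Big).
\]
Here we used $((b-z)^+)^2\ge b^2/2-z^2$ for $b\ge0$, and $r\ge K/2$.

If $|x|\le1-2\omega_0$, then (\ref{f}) gives $Kf(|x|)\le x^2r/4+ck^2h^2K$. Otherwise $|x|>0.9$ and $r\ge5K$, so $Kf(|x|)\le K\le x^2r/4$. There are at most $r$ weights. Hence, for some $c_2>0$, this range contributes at most
\[
2r(ar+1)\,2^{\dim Y+|I'|-K}\,e^{c_2k^2h^2K}.
\]

\emph{Range 2: $r<5K$, $|x|>1-2\omega_0$ and $\omega\ge\omega_1$.}
Here $\bmu+\mu x=1-2\mu\omega$. So the right side of (\ref{gf1}) is at most
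\[
\max\{e^{-\mu/16},\,|1-2\mu|^k\}+h^2\le e^{-\mu/20}.
\]
Applying the arithmetic--geometric mean inequality to (\ref{Py}) gives $P_y\le(ar+1)e^{-c_1K}$. There are at most $2e^{r\,\mathrm{Ent}(\omega_0)}\le2e^{c_1K/2}$ such vectors. Their total contribution is exponentially small in $K$.

\emph{Range 3: $r<5K$ and $\omega<\omega_1$.}
Since $\mu L\le6K$ and $aL\ge kK$, we have $a\ge\mu k/6$.

Reveal the marks one at a time. If every packet gets an even number, then at least $aw/2$ marks land on a packet that is already marked. Each mark does so with conditional probability at most $(k+1)aw/(ar-aw)\le2(k+1)\omega$. A union bound over the set of such marks gives
\[
P_y\le2^{aw}\big(2(k+1)\omega\big)^{aw/2}=\big(8(k+1)\omega\big)^{aw/2}.
\]
There are at most $(e/\omega)^w$ vectors of weight $w$. Since $8(k+1)\omega\le1/2$ and $a\ge\mu k/6$,
\[
\frac e\omega\big(8(k+1)\omega\big)^{a/2}\le256e\,(k+1)^2\,2^{-a/2}\,\omega\le\omega .
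\]
This range therefore contributes at most
\[
\sum_{1\le w<\omega_1r}(w/r)^w\le\sum_{w\ge1}(w/r)\,2^{1-w}=4/r .
\]

\emph{Conclusion.}
Take $c_0=2c_2$, and put $\Lambda=\dim Y+|I'|-K+\lfloor\eta K\rfloor$. Since $2\ln2>1$, the three bounds show that the kernel of $y\mapsto\sum_ty_tu_t$ on $Y$ has $O\big((1+2^\Lambda)/K\big)$ nonzero elements in expectation.

A kernel of dimension greater than $\Lambda^+$ has at least $2^{\Lambda^+}$ nonzero elements. By Markov's inequality, this has probability $O(1/K)$. Otherwise,
\[
D'\le K-\dim Y+\Lambda^+\le\max\{K-\dim Y,\ |I'|+\eta K\}.
\]
Since $\dim Y\ge r-D$, the lemma follows.\hfill$\blacksquare$

\end{document}
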